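# A Short Proof of the Convergence Rates of MM Algorithms for Ranking Scores Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking scores are often computed by fitting a Bradley–Terry model with an MM algorithm. Vojnovic, Yun and Zhou proved that this algorithm converges linearly, that a weak Gamma prior slows it down, and that rescaling the scores after each iteration restores a rate governed by the algebraic connectivity of the data. Their proof compares MM with gradient descent, using a smoothness bound for the objective and an error bound for the surrogate function.

We give a direct proof that needs neither the comparison nor these two bounds. One scalar integral and one Taylor expansion give the rates for maximum likelihood, maximum a posteriori, and accelerated maximum a posteriori estimation together, with better constants. The argument also covers the Rao–Kupper, Luce and Plackett–Luce models.

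## 1. Introduction

Players, products and algorithms are often ranked from the outcomes of comparisons between them. The Bradley–Terry model assigns each item a score, which is fitted by maximum likelihood (ML) or maximum a posteriori (MAP) estimation. The standard fitting method is a majorize-minimize (MM) algorithm.

The main result of Vojnovic, Yun and Zhou (2023), henceforth VYZ, bounds from below the fraction of the optimality gap that one MM iteration removes. It covers ML estimation, MAP estimation and their accelerated MAP algorithm. These are Corollaries 3.2, 3.4 and 4.2 in the arXiv version, whose numbering we follow. Our aims are (a) to prove all three bounds by one short argument and (b) to do so without losing any constant or adding any hypothesis.

**Related work.** The ML iteration goes back to Zermelo (1929). Hunter (2004) extended it to generalized Bradley–Terry models, and Caron and Doucet (2012) treated Gamma priors. Qu et al. (2023) identified it with Sinkhorn's matrix scaling algorithm, proved a global linear rate in terms of a bipartite graph, and discussed Gamma regularization. Han et al. (2026) determined local rates for a family of ML iterations containing Zermelo's. We know of no earlier proof of the accelerated bound other than that of VYZ.

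The ingredients of our proof come from earlier work. That a scaling step lowers the objective by at least a Kullback–Leibler divergence is classical; see Darroch and Ratcliff (1972) and Altschuler et al. (2017). Chakrabarty and Khanna (2018) related this divergence to the Euclidean error, and Chizat et al. (2024) combined a one-step estimate with strong concavity.

The closest argument is that of Chen and Xu (2026, Proposition 2.6) for entropic optimal transport. They control the optimality gap by a marginal divergence on a sublevel set and note, as we do, that one constant bounds both the current and the target marginals. Our bound on the gap is the inequality of Polyak (1963), with the curvature estimate and the orthogonality condition used by VYZ. What we add is that the scaling argument accommodates the prior and the rescaling, and so replaces most of the VYZ analysis.

**Summary of our contributions.** The MM update multiplies the $i$th score by $b_i/p_i$, where $p-b$ is the gradient of the objective. Both $p_i$ and $b_i$ are win counts plus a prior term, so they have an obvious upper bound. This alone controls the progress of an iteration. The table shows what becomes of each part of the original proof.

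| In VYZ | Here |
|---|---|
| Auxiliary gradient step, its step size, and the condition on its location (Theorems 3.1, 3.2, 4.1, 4.2) | Replaced by the integral in (6.1) |
| Smoothness bounds (in Lemmas 3.1, 3.4) and Gershgorin's theorem | Not needed |
| Surrogate error bounds (Lemmas 3.3, 3.5) | Not needed |
| Lower curvature bounds (in Lemmas 3.1, 3.4) | Kept, as (6.2) |
| Restricted Polyak–Łojasiewicz inequalities (Lemmas 3.2, 4.1) | Subtracting a mean in (6.3) |
| Properties of the rescaling (Lemma 4.2) | Read off from (2.4) |

The proof also removes a factor $(1+e^{2\omega})/2$ from the data term of the rate, where $\omega$ bounds the log-scores. A short supplement gives a value of $\omega$ valid for the whole trajectory.

**Organization of the paper.** Section 2 fixes notation. Sections 3 and 4 state the results for the classic and accelerated algorithms, and Section 5 discusses a refinement. Section 6 contains the proofs and extensions. The main proof is Section 6.1.

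## 2. Problem formulation

There are $n\ge2$ items, and item $i$ beats item $j$ with probability $e^{w_i}/(e^{w_i}+e^{w_j})$. Let $d_{i,j}$ count the observed wins of $i$ over $j$, and put $m_{i,j}=d_{i,j}+d_{j,i}$, with $m_{i,i}=0$.

Write $d(M)=\max_i\sum_j m_{i,j}$. Let $a(M)$ be the second smallest eigenvalue of the Laplacian of $M=(m_{i,j})$. With $\|\cdot\|$ the Euclidean norm,

$$
\sum_{i<j}m_{i,j}(v_i-v_j)^2\ge a(M)\|v\|^2\qquad\text{whenever }\mathbf 1^\top v=0. \tag{2.1}
$$

For $\omega\ge0$, let $\mathcal W_\omega=[-\omega,\omega]^n$ and $c_\omega=(e^{\omega}+e^{-\omega})^{-2}$.

**ML and MAP estimation.** Both problems minimize

$$
f(w)=\sum_{i<j}m_{i,j}\log(e^{w_i}+e^{w_j})+\beta\sum_i e^{w_i}-\sum_i b_iw_i,
\qquad b_i=\alpha-1+\sum_j d_{i,j}.
$$

ML estimation is the case $(\alpha,\beta)=(1,0)$. There we assume that every item has been compared, since otherwise the algorithm is undefined. MAP estimation, with independent Gamma$(\alpha,\beta)$ priors on the scores $e^{w_i}$, is the case $\alpha>1$, $\beta>0$. Throughout, $w^*$ is a minimizer of $f$. For $\alpha=1$ and $\beta>0$ there is no minimizer, by (2.4) below.

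**MM algorithms.** Define

$$
p_i(w)=\sum_j m_{i,j}\frac{e^{w_i}}{e^{w_i}+e^{w_j}}+\beta e^{w_i}>0. \tag{2.2}
$$

Then $\nabla f(w)=p(w)-b$, and hence $b=p(w^*)$. The classic MM algorithm is $w^{(t+1)}=\Phi(w^{(t)})$, where

$$
e^{\Phi(w)_i}=\frac{b_i}{\beta+\sum_j m_{i,j}/(e^{w_i}+e^{w_j})}=e^{w_i}\frac{b_i}{p_i(w)}. \tag{2.3}
$$

A step from $w$ to $w'$ is a *$\kappa$-improvement* if

$$
f(w')-f(w^*)\le(1-\kappa)\big(f(w)-f(w^*)\big).
$$

**Changes of scale.** Each comparison has one winner, so $\sum_i b_i=n(\alpha-1)+\sum_{i<j}m_{i,j}$. Therefore

$$
f(w+c\mathbf 1)-f(w)=\beta(e^c-1)\sum_i e^{w_i}-n(\alpha-1)c. \tag{2.4}
$$

Call $w$ *balanced* if $\mathbf 1^\top\nabla f(w)=0$. By (2.4), this means $\beta\sum_i e^{w_i}=n(\alpha-1)$. In the ML case every point is balanced.

## 3. Convergence rates

One statement contains all three rates.

**Theorem 3.1 (MM).** *Let $w,w^*\in\mathcal W_\omega$, and set*

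$$
K=d(M)+e^{\omega}\beta,\qquad
\gamma=\begin{cases}c_\omega a(M)+e^{-\omega}\beta&\text{if $w$ is balanced},\\ e^{-\omega}\beta&\text{otherwise}.\end{cases}
$$

*Then the step from $w$ to $\Phi(w)$ is a $\gamma/K$-improvement.*

The proof shows that the step gains at least $\|\nabla f(w)\|^2/(2K)$, while the whole gap is at most $\|\nabla f(w)\|^2/(2\gamma)$. The rates of the classic algorithm are special cases.

**Corollary 3.1 (ML and MAP).** *If $w^{(t)},w^*\in\mathcal W_\omega$, then step $t$ of the classic MM algorithm is a $\kappa$-improvement, where*

$$
\kappa=\frac{c_\omega a(M)}{d(M)}\quad\text{for ML},\qquad
\kappa=\frac{e^{-\omega}\beta}{d(M)+e^\omega\beta}\quad\text{for MAP}.
$$

VYZ Corollaries 3.2 and 3.4 have the same hypotheses. Their conclusions have $\frac12(1+e^{2\omega})d(M)\ge d(M)$ in place of $d(M)$, so both follow.

## 4. Accelerated MAP inference

### 4.1. Convergence rate

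The accelerated algorithm of VYZ is $w^{(t+1)}=\Pi(\Phi(w^{(t)}))$, where

$$
\Pi(w)=w+c\mathbf 1,\qquad e^c=\frac{n(\alpha-1)}{\beta\sum_i e^{w_i}}.
$$

This $c$ minimizes the right side of (2.4), so $\Pi$ is an exact line search along $\mathbf 1$. It therefore cannot increase $f$, and its output is balanced. Theorem 3.1 now gives the accelerated rate.

**Corollary 4.1 (accelerated MM).** *Let $w^{(t)},w^*\in\mathcal W_\omega$, and let $w^{(t)}$ be balanced, as it is for every $t\ge1$. Then step $t$ of the accelerated algorithm is a $\kappa$-improvement, where*

$$
\kappa=\frac{c_\omega a(M)+e^{-\omega}\beta}{d(M)+e^\omega\beta}.
$$

This implies VYZ Corollary 4.2, which again has $\frac12(1+e^{2\omega})d(M)$ in place of $d(M)$. That corollary inherits from VYZ Theorem 4.2 the assumption that both $w^{(t)}$ and $w^{(t+1)}$ are balanced points of $\mathcal W_\omega$. We assume nothing about $w^{(t+1)}$.

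### 4.2. Convergence time

To apply a one-step bound repeatedly, we need a box containing all the iterates.

**Lemma 4.1.** *For both algorithms, $w^*$ and all iterates lie in $\mathcal W_\omega$ with*

$$
\omega=\|w^*\|_\infty+2\|w^{(0)}-w^*\|_\infty.
$$

Fix this $\omega$, and let $0<\epsilon<\Delta_0=f(w^{(0)})-f(w^*)$. The first step does not increase $f$, and each later step multiplies the gap by at most $e^{-\kappa}$. If $\kappa>0$, the gap is thus at most $\epsilon$ whenever $t\ge1+\kappa^{-1}\log(\Delta_0/\epsilon)$. By the two corollaries,

$$
\kappa^{-1}\le
\begin{cases}
d(M)/(c_\omega a(M))&\text{for ML},\\[2pt]
e^{2\omega}+e^\omega d(M)/\beta&\text{for MAP},\\[2pt]
e^{2\omega}+\min\{d(M)/(c_\omega a(M)),\ e^\omega d(M)/\beta\}&\text{for accelerated MAP}.
\end{cases}
$$

These are the convergence time bounds of VYZ, for an arbitrary starting point. VYZ write the last one without the additive term. That term also arises from their Corollary 4.2, and for fixed $\omega$ it is absorbed when $\beta=O(d(M))$.

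## 5. Further discussion

The proof treats the items separately, so the maximum in $d(M)$ can be avoided. Consider ML estimation, and put $m_i=\sum_jm_{i,j}$. Let $\nu$ be the second smallest eigenvalue of the normalized Laplacian of $M$, and suppose $\nu>0$.

In Section 6.1, bound $p_i$ and $b_i$ by $m_i$, and center $h$ so that $\sum_i m_iv_i=0$. The lower bound in (6.2) becomes $c_\omega\nu\sum_i m_iv_i^2$. With $G=\sum_i(b_i-p_i)^2/m_i$, the gain in (6.1) is then at least $G/2$, and the gap in (6.3) is at most $G/(2c_\omega\nu)$. The step is therefore a $c_\omega\nu$-improvement.

For a star with $n\ge3$ and equal edge counts, $\nu=1$, whereas $a(M)/d(M)=1/(n-1)$. Passing through gradient descent can thus lose a factor of order $n$.

VYZ also show by a two-item example that the slowdown for small $\beta$ does occur. That is a separate closed-form computation, which we do not revisit.

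## 6. Proofs and Additional Results

### 6.1. Proof of Theorem 3.1

Write $p=p(w)$ and $w'=\Phi(w)$. By (2.2), $0<p_i(x)\le K$ for all $x\in\mathcal W_\omega$. Since $b=p(w^*)$, both $p_i$ and $b_i$ lie in $(0,K]$.

*The gain.* Apply $\log x\le x-1$ to each ratio $(e^{w_i'}+e^{w_j'})/(e^{w_i}+e^{w_j})$ and collect the terms of each item:

$$
f(w')-f(w)\le\sum_i\Big(p_i\big(e^{w_i'-w_i}-1\big)-b_i(w_i'-w_i)\Big).
$$

Substituting $e^{w_i'-w_i}=b_i/p_i$ gives

$$
f(w)-f(w')\ge\sum_i\Big(b_i\log\frac{b_i}{p_i}-b_i+p_i\Big)
=\sum_i\int_{p_i}^{b_i}\frac{b_i-s}{s}\,ds\ge\frac{\|b-p\|^2}{2K}. \tag{6.1}
$$

The last inequality uses $s\le K$ and holds for either order of the endpoints. If $\gamma=0$ we are done, so let $\gamma>0$.

*The gap.* Put $h=w^*-w$. Let $v=h-(\mathbf 1^\top h/n)\mathbf 1$ if $w$ is balanced, and $v=h$ otherwise. In both cases $(b-p)^\top h=(b-p)^\top v$, $h_i-h_j=v_i-v_j$, and $\|h\|\ge\|v\|$. For $x\in\mathcal W_\omega$,

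$$
h^\top\nabla^2f(x)h=\sum_{i<j}\frac{m_{i,j}(h_i-h_j)^2}{4\cosh^2\frac{x_i-x_j}{2}}+\beta\sum_i e^{x_i}h_i^2\ge\gamma\|v\|^2. \tag{6.2}
$$

Here each denominator is at most $1/c_\omega$, each $e^{x_i}$ is at least $e^{-\omega}$, and we use (2.1) in the balanced case. The segment from $w$ to $w^*$ lies in $\mathcal W_\omega$, so Taylor's theorem and completing the square give

$$
f(w)-f(w^*)\le(b-p)^\top v-\frac\gamma2\|v\|^2\le\frac{\|b-p\|^2}{2\gamma}. \tag{6.3}
$$

By (6.1) and (6.3), $f(w)-f(w')\ge(\gamma/K)\big(f(w)-f(w^*)\big)$. ∎

### 6.2. Proof of Lemma 4.1

We use the standard comparison argument for order-preserving maps (cf. Crandall and Tartar 1980). Let $I(w)=[l,u]$ be the smallest interval containing $0$ and all the differences $w_i-w_i^*$.

Each summand of the first denominator in (2.3), including $\beta$, lies between $e^{-u}$ and $e^{-l}$ times its value at $w^*$. Since $\Phi(w^*)=w^*$, it follows that $I(\Phi(w))\subseteq I(w)$.

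The map $\Pi$ shifts all the differences equally. The shifted differences cannot all be positive or all be negative, because $\Pi(w)$ and $w^*$ are balanced and so have the same sum of scores. Hence $I(\Pi(w))$ is no longer than $I(w)$.

For either algorithm, therefore,

$$
\|w^{(t)}-w^*\|_\infty\le|I(w^{(t)})|\le|I(w^{(0)})|\le2\|w^{(0)}-w^*\|_\infty.\qquad∎
$$

### 6.3. Generalized Bradley–Terry models

In each generalized model, the data split into elementary choices $s$. Choice $s$ selects item $i$ with probability

$$
q_{s,i}(w)=\frac{A_{s,i}e^{w_i}}{\sum_jA_{s,j}e^{w_j}},\qquad A_{s,i}\ge0.
$$

- In the Rao–Kupper model with fixed tie parameter $\tau>1$, a win is one choice, with weight $1$ on the winner and $\tau$ on the loser. A tie is two such choices, one in each direction.
- In the Luce model, an observation is one choice among $k$ items with unit weights.
- In the Plackett–Luce model, a ranking of $k$ items is $k-1$ successive Luce choices.

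Let $b_i$ be $\alpha-1$ plus the number of choices won by $i$, and let $m_{i,j}$ count the observations containing both $i$ and $j$. Up to a constant,

$$
f(w)=\sum_s\log\sum_iA_{s,i}e^{w_i}+\beta\sum_ie^{w_i}-b^\top w.
$$

With $p_i=\sum_sq_{s,i}+\beta e^{w_i}$, the gradient is again $p-b$, the MM update multiplies $e^{w_i}$ by $b_i/p_i$, and (2.4) holds. In (6.2), the coefficient of $(h_i-h_j)^2$ becomes $\sum_sq_{s,i}q_{s,j}$.

Sections 6.1 and 6.2 thus apply with $K=P+e^\omega\beta$ and with $C$ in place of $c_\omega$, provided that

$$
\sum_sq_{s,i}\le P,\qquad\sum_sq_{s,i}q_{s,j}\ge C\,m_{i,j}\quad(i\ne j)\qquad\text{on }\mathcal W_\omega.
$$

The following values work. The Luce model with $k=2$ is the Bradley–Terry model.

| Model | $P$ | $C$ |
|---|---|---|
| Rao–Kupper | $e^{2\omega}d(M)$ | $\tau/(\tau e^{\omega}+e^{-\omega})^2$ |
| Luce, $k\ge3$ | $e^{2\omega}d(M)/(k(k-1))$ | $(2+(k-2)e^{2\omega})^{-2}$ |
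| Plackett–Luce | $e^{2\omega}d(M)/2$ | $e^{-4\omega}/k^2$ |

*Verification of $P$.* On $\mathcal W_\omega$ we have $q_{s,i}(w)\le e^{2\omega}q_{s,i}(0)$. An item occurs in at most $d(M)/(k-1)$ observations, with $k=2$ for Rao–Kupper. Each contributes at most $1$, $1/k$ or $(k-1)/2$, respectively, to $\sum_sq_{s,i}(0)$.

*Verification of $C$.* For Rao–Kupper, $q_{s,i}q_{s,j}=(2\cosh x)^{-2}$ for some $|x|\le\omega+\frac12\log\tau$. For Plackett–Luce, each item in the first choice has probability at least $e^{-2\omega}/k$. For Luce, put $x=|w_i-w_j|/2\in[0,\omega]$. Then $(w_i+w_j)/2\ge x-\omega$, so

$$
(q_{s,i}q_{s,j})^{-1/2}\le2\cosh x+(k-2)e^{2\omega-x}.
$$

For $k\ge3$ the right side decreases on $[0,\omega]$, and its value at $0$ gives $C$. ∎

The values of $P$ equal the surrogate error constants $\delta$ of VYZ, so our denominator is theirs with the smoothness constant of the likelihood deleted. The values of $C$ are also theirs, apart from a misprint: their Rao–Kupper constant has $e^\omega$ and $e^{-\omega}$ interchanged. The value above is the one their proof produces.

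### 6.4. General surrogates and gradient descent

Nothing above uses the abstract theorems of VYZ. For completeness, we condense their argument for those theorems into one chain of inequalities.

Let $f$ be any differentiable function with minimizer $x^*$, and let $\Pi$ satisfy $f\circ\Pi\le f$. Let $x'$ minimize a surrogate $g(\cdot\,;x)\ge f$, and put $z=x-\nabla f(x)/(\mu+\delta)$. Suppose that $f$ is $\mu$-smooth on the segment $[x,z]$ and that $g(z;x)-f(z)\le\frac\delta2\|z-x\|^2$. Then

$$
f(\Pi(x'))\le g(x';x)\le g(z;x)\le f(z)+\frac\delta2\|z-x\|^2\le f(x)-\frac{\|\nabla f(x)\|^2}{2(\mu+\delta)}.
$$

If $\|\nabla f(x)\|^2\ge2\gamma(f(x)-f(x^*))$, the step from $x$ to $\Pi(x')$ is a $\gamma/(\mu+\delta)$-improvement. With $\delta=0$, the last inequality alone shows that the gradient step from $x$ to $\Pi(z)$ is a $\gamma/\mu$-improvement.

This gives VYZ Theorems 3.1, 3.2, 4.1 and 4.2, with two qualifications. First, the statements of the last two leave implicit that $z$ lies in the region of smoothness, although their argument uses it. Second, Theorem 4.2 is printed with $\gamma/(\gamma+\delta)$, while the surrounding text and their Corollary 4.2 use $\gamma/(\mu+\delta)$.

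The printed value fails in general. On $\mathbb R^2$, take

$$
f(x)=\tfrac12x_1^2+\tfrac12(x_2-2x_1)^2,\qquad g(y;x)=f(y)+\tfrac12\|y-x\|^2,\qquad\Pi(x)=(x_1,2x_1).
$$

The hypotheses of that theorem hold with direction vector $(0,1)$ and $\gamma=\delta=1$. One iteration sends $(1,2)$ to $(3/4,3/2)$, which multiplies the gap by $9/16>1/2$.

## References

Altschuler J, Weed J, Rigollet P (2017) Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems* 30.

Caron F, Doucet A (2012) Efficient Bayesian inference for generalized Bradley–Terry models. *J. Comput. Graph. Statist.* 21(1):174–196.

Chakrabarty D, Khanna S (2018) Better and simpler error analysis of the Sinkhorn–Knopp algorithm for matrix scaling. arXiv:1801.02790.

Chen L, Xu Z (2026) Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267.

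Chizat L, Delalande A, Vaškevičius T (2024) Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv preprint.

Crandall MG, Tartar L (1980) Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78(3):385–390.

Darroch JN, Ratcliff D (1972) Generalized iterative scaling for log-linear models. *Ann. Math. Statist.* 43(5):1470–1480.

Han R, Lu D, Xu Y (2026) Convergence analysis of a family of Zermelo-type iterations for the Bradley–Terry model. arXiv:2607.22221.

Hunter DR (2004) MM algorithms for generalized Bradley–Terry models. *Ann. Statist.* 32(1):384–406.

Polyak BT (1963) Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.* 3(4):643–653.

Qu Z, Galichon A, Gao W, Ugander J (2023) On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.

Vojnovic M, Yun SY, Zhou K (2023) Accelerated MM algorithms for inference of ranking scores from comparison data. *Oper. Res.* 71(4):1318–1342. arXiv:1901.00150.

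Zermelo E (1929) Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.* 29:436–460.
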